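\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Md}{\mathbb M_d}

\begin{document}

\title{Compatibility thresholds for random positive operator valued measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the compatibility of $g$ independent Haar-random POVMs with fixed numbers of outcomes $k_x$, when the dimension $d$ and the ancilla dimensions $n_x$ grow with $d/n_x\to c_x\in(0,k_x)$. For all such parameters, we prove that the compatibility degree converges almost surely to that of a free model. We then give an explicit critical surface in the variables $c_x$. Off this surface, we decide whether the POVMs are asymptotically compatible, provided that the numbers of outcomes exceed a constant depending on the $c_x$. For identically distributed pairs with many outcomes the critical ratio is approximately $1.69$, whereas compatibility was previously known up to approximately $0.17$. In particular, in large dimension and with sufficiently many outcomes, three Lebesgue-random POVMs are compatible and four are not.
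\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Several quantum measurements are compatible if they are the marginals of a single measurement. Heinosaari, Jivulescu and Nechita \cite{HJN} asked when this happens for independent random measurements in large dimension. In their model, a \emph{Haar-random POVM} of parameters $(d,k;n)$ has effects
$$A_i=V^*(|i\rangle\langle i|\otimes I_n)V,\qquad 1\le i\le k,$$
with $V:\mathbb C^d\to\mathbb C^k\otimes\mathbb C^n$ a uniformly distributed isometry. We consider independent Haar-random POVMs $A^1,\dots,A^g$ of parameters $(d,k_x;n_x)$ in the regime
\begin{equation}\label{eq:regime}
g\ge2\text{ and }k_1,\dots,k_g\ge 2\text{ fixed},\qquad d\to\infty,\qquad d/n_x\to c_x\in(0,k_x).
\end{equation}
The parameter $s$ of \cite{HJN} is $c/k$ in this notation.

The strongest compatibility result in \cite{HJN} is Theorem 7.6, obtained from the Jordan product criterion. For two identically distributed POVMs it gives compatibility when $c$ lies below a bound that tends to $3-2\sqrt2\approx0.17$ as $k\to\infty$. That paper found no incompatibility criterion that is effective in the regime \eqref{eq:regime}. Bluhm, Lancien and Nechita \cite[Section 6]{BLN} later applied incompatibility witnesses to the same ensemble, and estimated its compatibility degree up to multiplicative constants in some regimes. These works do not locate the transition.

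We prove two threshold theorems. For $\eta\ge0$, let $A^{(\eta)}$ be the tuple with elements $\eta A^x_i+(1-\eta)I/k_x$. The \emph{compatibility degree} $\eta(A)$ is the largest $\eta$ for which these are the marginals of a POVM. We allow $\eta>1$, so $A$ is compatible exactly when $\eta(A)\ge1$. The first theorem holds for any numbers of outcomes.

\begin{theorem}\label{thm:degree}
In the regime \eqref{eq:regime}, $\eta(A)$ converges almost surely to a deterministic number $\eta_*$, the compatibility degree of the free model of Definition \ref{def:free}. In particular, almost surely for all large $d$, the POVMs are compatible if $\eta_*>1$ and incompatible if $\eta_*<1$.
\end{theorem}

The second theorem is explicit. Let $\pi_c$ be the Marchenko--Pastur law with mean $1$ and variance $c$, including its atom of mass $1-1/c$ at $0$ when $c>1$. Put
$$F(c,\eta):=\Big(\int\sqrt{\eta t+1-\eta}\;\mathrm d\pi_c(t)\Big)^2 .$$

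\begin{theorem}\label{thm:main}
Let $g\ge2$, $c_1,\dots,c_g>0$ and $\eta\in(0,1]$, and suppose that
$$\Sigma:=\sum_{x=1}^g\big(1-F(c_x,\eta)\big)\neq1 .$$
There is $k_0=k_0(c_1,\dots,c_g,\eta)$ such that the following holds in the regime \eqref{eq:regime} whenever all $k_x\ge k_0$. Almost surely for all large $d$, the POVMs $A^{(\eta)}$ are compatible if $\Sigma<1$ and incompatible if $\Sigma>1$.
\end{theorem}

The case $\eta=1$, $g=2$ is the question of \cite{HJN}. For identically distributed pairs with many outcomes, the transition occurs at $c\approx1.69$. Compatibility therefore persists beyond $c=1$, where the effects are singular and the noise content is zero. The incompatibility statement has an explicit version for all numbers of outcomes (Proposition \ref{prop:incomp}). We do not estimate $k_0$, and we have no general closed formula for $\eta_*$ at fixed $k_x$.

The quantity $F(c,1)$ is the limit of $\sum_i(d^{-1}\Tr\sqrt{A_i})^2$, a fidelity familiar from information-disturbance relations \cite{Bar}. Our witness is of the type used in \cite[Proposition 2.7]{BLN}, with the effects entering through their inverse square roots. Our joint measurement starts from a positive polynomial in the effects. This ansatz appears in work on incompatibility robustness; see \cite{DF} and the references there. The main difficulty is to correct its marginals exactly when the effects are singular.

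Section \ref{sec:povm} sets up the problem and Section \ref{sec:tools} collects known tools. Theorem \ref{thm:degree} is proved in Section \ref{sec:degree}. Section \ref{sec:stat} studies the supports of random effects. Section \ref{sec:criterion} proves Theorem \ref{thm:main} and compares it with the earlier criteria. One probabilistic estimate is deferred to the Appendix.

We write $[k]=\{1,\dots,k\}$ and $\Md$ for the $d\times d$ complex matrices. The normalized trace is $\tr=d^{-1}\Tr$, the norms $\|X\|_p=(\tr|X|^p)^{1/p}$ are normalized accordingly, and $\|X\|$ is the operator norm.

\section{POVMs and their compatibility}\label{sec:povm}

\subsection{Joint measurements and witnesses}

Let $\Omega=[k_1]\times\dots\times[k_g]$, with the uniform probability. We work with matrix-valued functions on $\Omega$. For $K\subseteq[g]$, let $E_K$ be the average over the indices $i_y$ with $y\notin K$. Write $E_x=E_{\{x\}}$ and $E=E_\emptyset$. The trace of a function is $\tau=\tr\circ E$, and the $L^p$ norms of functions refer to $\tau$.

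We represent a POVM $A^x$ by the function $a_x(i_x)=k_xA^x_{i_x}$, so that $a_x\ge0$ and $Ea_x=I$. The tuple $A^{(\eta)}$ corresponds to $a_x^{(\eta)}=\eta a_x+1-\eta$. Compatibility means that there is a function $G$ with
\begin{equation}\label{eq:joint}
G\ge0,\qquad E_xG=a_x\quad\text{for all }x\in[g].
\end{equation}
The marginals of positive functions form a closed convex cone. By separation, every incompatible tuple has a \emph{witness} (see \cite{CHT}): there are Hermitian functions $Y_x$, with $Y_x$ depending only on $i_x$, such that
\begin{equation}\label{eq:witness}
\sum_xY_x\ge0,\qquad\sum_x\tau(a_xY_x)<0 .
\end{equation}

\subsection{The Wishart model and the free model}

By \cite[Theorem 5.9]{HJN}, Haar-random POVMs can be realized as
\begin{equation}\label{eq:wishart}
a_x(i)=S_x^{-1/2}W^x_iS_x^{-1/2},\qquad S_x=\frac1{k_x}\sum_{i}W^x_i,
\end{equation}
where the $W_i^x$ are independent Wishart matrices of parameters $(d,n_x)$, normalized to have mean $I$. By the Marchenko--Pastur and Bai--Yin theorems \cite{BS}, the spectral distribution and the spectrum of $W^x_i$ converge almost surely to $\pi_{c_x}$ and its support. The spectrum of $S_x$ converges to the interval with endpoints $(1\pm\sqrt{c_x/k_x})^2$, which does not contain $0$.

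We may take the samples in different dimensions to be independent. By the Borel--Cantelli lemmas, our almost sure statements then hold for every coupling.

\begin{definition}\label{def:free}
Let $(w_i^x)_{x,i}$ be a free family with $w_i^x$ of law $\pi_{c_x}$. Let $\mathcal B$ be the $C^*$-algebra and $\mathcal M$ the von Neumann algebra it generates, with faithful trace $\varphi$. Define $\mathfrak a_x(i)\in\mathcal B$ by \eqref{eq:wishart} with $w$ in place of $W$. The number $\eta_*$ is the supremum of those $\eta\ge0$ for which some $G:\Omega\to\mathcal M_+$ satisfies $E_xG=\eta\mathfrak a_x+1-\eta$ for all $x$.
\end{definition}

In both models the admissible values of $\eta$ form an interval containing $0$. It is bounded, because the effects are not scalar.

\section{Interlude: tools from random matrices and operator algebras}\label{sec:tools}

\subsection{Haar unitary matrices}

A tuple of matrices converges \emph{strongly} if the normalized trace and the operator norm of every noncommutative polynomial in it converge. We use three known results.

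\smallskip
\noindent\textbf{(T1)} Finitely many independent, unitarily invariant Hermitian matrices, each of which converges strongly almost surely, converge jointly and strongly to a free family, almost surely. This is \cite[Theorem 1.4]{CM} combined with \cite[Corollary 2.1]{Mal}.

\smallskip
\noindent\textbf{(T2)} Let $b_y=U_yD_yU_y^*$, where the $U_y$ are independent Haar unitaries and the $D_y$ are bounded deterministic Hermitian matrices with limiting laws $\mu_y$. Let $w,w'$ be fixed words in the $b_y$ and in uniformly bounded deterministic matrices. Then, uniformly in $X,X'\in\Md$,
$$\mathbb E\tr\big(X'w(b)Xw'(b)\big)=\varphi\big(X'w(s)Xw'(s)\big)+o(\|X\|_2\|X'\|_2),$$
where the $s_y$ have laws $\mu_y$ and are free from each other and from $(\Md,\tr)$. This follows from the Weingarten expansion \cite{CS}. Both sides are linear combinations of the same products of normalized traces, with coefficients differing by $o(1)$. Each product contains $X$ and $X'$ once, and so is $O(\|X\|_2\|X'\|_2)$.

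\smallskip
\noindent\textbf{(T3)} Let $f$ be a real function of independent Haar unitaries in $\mathcal U(d)$, which is $\Lambda$-Lipschitz for the $\ell^2$-sum of the unnormalized Hilbert--Schmidt distances. Then $\mathbb P(|f-\mathbb Ef|>t)\le2\exp(-\kappa dt^2/\Lambda^2)$, with $\kappa>0$ universal \cite[Corollary 17]{MM}.

\smallskip
The next lemma is a variant of the estimates for random quantum expanders \cite{Has}. It is proved in the Appendix.

\begin{lemma}\label{lem:lln}
Let $\Theta,\Theta':\mathcal U(d)^h\to\Md$ take values in the contractions and be $\Lambda$-Lipschitz in each variable for the Hilbert--Schmidt norm. Let $U^y_i$, for $y\in[h]$ and $i\in[k_y]$, be independent Haar unitaries, and write $U_{\mathbf i}=(U^1_{i_1},\dots,U^h_{i_h})$. Define
$$\mathcal T(X)=\frac1{k_1\cdots k_h}\sum_{\mathbf i}\Theta(U_{\mathbf i})X\Theta'(U_{\mathbf i})-\mathbb E\,\Theta X\Theta' .$$
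Given $\varepsilon>0$, suppose that all $k_y$ exceed a constant depending only on $\varepsilon,\Lambda,h$. Then, with probability at least $1-e^{-d}$, we have $\|\mathcal T(X)\|_2\le\varepsilon\|X\|_2$ for all $X\in\Md$.
\end{lemma}

\subsection{Free products}

A \emph{reduced word} in a free product is a product of centered letters in which neighbouring letters come from different algebras. The unit and the reduced words span a dense subspace of $L^2$. Words with different sequences of algebras are orthogonal. For words with the same sequence, the inner product is the product of the inner products of the letters. Let $\Pi_x$ be the projection onto the closed span of the words that begin in the algebra with index $x$. These projections are mutually orthogonal.

The following is a form of Haagerup's inequality \cite{Haa,RX}. We include the short proof.

\begin{lemma}\label{lem:haagerup}
In each of finitely many free algebras, fix a finite-dimensional self-adjoint space of centered elements. There is $C$ such that $\|X\|\le C(m+1)\|X\|_2$ for every linear combination $X$ of reduced words of length $m$ with letters in these spaces.
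\end{lemma}
\begin{proof}
Choose self-adjoint orthonormal bases. A basis element $v$ of the algebra $x$ acts on $L^2$ as $\ell_v+\Pi_xv\Pi_x+\ell_v^*$, where $\ell_v=\Pi_xv(1-\Pi_x)$. Expand a reduced word accordingly. Since the $\Pi_x$ are orthogonal, the only surviving terms have the form $\ell_\alpha\ell_\beta^*$ or $\ell_\alpha\Pi_xv\Pi_x\ell_\beta^*$, where $\ell_\alpha,\ell_\beta$ are products of operators $\ell_v$. For $\alpha$ of a given length, the $\ell_\alpha$ are contractions with orthogonal ranges. Fix the length of $\alpha$, and the middle letter $v$ if there is one. The corresponding part of $X$ has norm at most $\max(1,\|v\|)$ times the norm of its matrix of scalar coefficients, and that norm is at most $\|X\|_2$. There are $O(m+1)$ such parts.
\end{proof}

The next inequality is a special case of the description of the spectrum of a free sum; see \cite{Leh}.

\begin{lemma}\label{lem:sum}
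If $u_1,\dots,u_g$ are free, positive and invertible, with $\varphi(u_x^{-1})=1$, then $\sum_xu_x\ge g-1$.
\end{lemma}
\begin{proof}
On the $L^2$ space of the algebra of $u_x$, the Cauchy--Schwarz inequality gives $|\langle1,h\rangle|^2\le\langle h,u_xh\rangle$. The full $L^2$ space is the tensor product of this space with the range of $1-\Pi_x$, and $u_x$ acts on the first factor. Hence $u_x\ge1-\Pi_x$. Now sum over $x$.
\end{proof}

Two further results will be needed.

\smallskip
\noindent\textbf{(T4)} Normal, unital, trace-preserving completely positive maps on the factors of a tracial free product induce a map with the same properties on the free product von Neumann algebra. It acts letter by letter on reduced words \cite{BD}.

\smallskip
\noindent\textbf{(T5)} For $u,v\ge0$, the Powers--St\o rmer inequality $\|u-v\|_2^2\le\|u^2-v^2\|_1$ holds. On Hermitian elements, the Mazur map $M(Y)=\operatorname{sgn}(Y)|Y|^{1/2}$ from $L^1$ to $L^2$ and its inverse are H\"older continuous on bounded sets, with constants independent of the algebra \cite{Ric}.

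\section{The compatibility degree of random POVMs}\label{sec:degree}

Limits of joint measurements lie in $\mathcal M$, whereas strong convergence only transfers elements of $\mathcal B$ back to matrices. We pass from $\mathcal M$ to $\mathcal B$ by the smoothing method of \cite{Haa}.

\begin{lemma}\label{lem:smooth}
There are unital positive maps $\Phi_j:\mathcal M\to\mathcal B$ with $\|\Phi_j(X)-X\|\to0$ for every $X\in\mathcal B$.
\end{lemma}
\begin{proof}
Each free factor of $\mathcal M$ is $L^\infty(\pi)$ for a compactly supported law $\pi$. Take a finite partition of unity $(h_\alpha)$ on the support of $\pi$, made of nonzero continuous functions whose supports have diameter at most $1/j$. Put
$$\psi_j(f)=\Big(1-\frac1j\Big)\sum_\alpha h_\alpha\frac{\int fh_\alpha\,\mathrm d\pi}{\int h_\alpha\,\mathrm d\pi}+\frac1j\int f\,\mathrm d\pi .$$
This map is normal, unital, completely positive and trace preserving. It sends centered functions into a finite-dimensional space of centered continuous functions, and contracts their $L^2$ norm by the factor $1-1/j$. Also, $\psi_j(f)\to f$ uniformly when $f$ is continuous.

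Let $\Phi_j$ be the free product of these maps, given by (T4). For $X\in\mathcal M$, the component of $\Phi_j(X)$ of length $m$ has $L^2$ norm at most $(1-1/j)^m\|X\|_2$. By Lemma \ref{lem:haagerup}, the sum of these components converges in operator norm. Thus $\Phi_j(X)\in\mathcal B$. Convergence to the identity holds on reduced words with continuous letters, and extends to $\mathcal B$ because the $\Phi_j$ are contractions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
We work on the almost sure event that $(W_i^x)$ converges strongly to $(w_i^x)$. The limits of the $S_x$ are invertible, so the $a_x(i)$ converge strongly to the $\mathfrak a_x(i)$, jointly with the $W^x_i$.

Suppose that $a^{(\eta)}$ has joint measurements $G^{(d)}$ along a subsequence. Then $0\le G^{(d)}\le|\Omega|$. Along a further subsequence, the functionals $f\mapsto\tr(G^{(d)}(\mathbf i)f(W))$ converge on all polynomials $f$. Their limits define positive functionals on $\mathcal B$ dominated by $|\Omega|\varphi$, which therefore have densities $G(\mathbf i)\in\mathcal M_+$. The marginal conditions pass to the limit, so $\eta\le\eta_*$. This proves $\limsup\eta(A)\le\eta_*$.

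Conversely, let $0\le\eta<\eta_*$, $\theta\in(0,1)$ and $\varepsilon>0$. Take a joint measurement in $\mathcal M$ for the value $\eta$ and apply $\Phi_j$ with $j$ large. Approximate the square roots of the resulting elements of $\mathcal B_+$ by polynomials $f_{\mathbf i}$, and put $G(\mathbf i)=f_{\mathbf i}(W)f_{\mathbf i}(W)^*\ge0$. By strong convergence, we can arrange that $\Delta_x=a_x^{(\eta)}-E_xG$ has norm at most $\varepsilon$ for all large $d$. The mean $\Delta=E\Delta_x=I-EG$ does not depend on $x$. Hence
$$G'=\theta\Big(G+\sum_x\Delta_x-(g-1)\Delta\Big)+(1-\theta)I$$
satisfies $E_xG'=a_x^{(\theta\eta)}$ exactly. It is positive if $(2g-1)\varepsilon\le1-\theta$. Thus $\liminf\eta(A)\ge\theta\eta$, and we let $\theta\uparrow1$ and $\eta\uparrow\eta_*$.
\end{proof}

\section{Statistical properties of random POVMs with many outcomes}\label{sec:stat}

The last step of the preceding proof absorbs the errors into a multiple of the identity. This is impossible when the effects are singular, because each element of a joint measurement must then be supported on an intersection of supports. We develop a substitute, Proposition \ref{prop:stability}.

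Throughout this section, fix $\eta\in(0,1]$ and ratios $c_x\ne1$ with $\Sigma<1$. We write $a_x$ for $a_x^{(\eta)}$. Let $\mu_x$ be the image of $\pi_{c_x}$ under $t\mapsto\eta t+1-\eta$, and let $p_x=\mu_x((0,\infty))$. The nonzero part of the support of $\mu_x$ is an interval bounded away from $0$. The Cauchy--Schwarz inequality gives $F(c_x,\eta)\le p_x$, so
\begin{equation}\label{eq:rho}
\rho_K:=1-\sum_{x\in K}(1-p_x)>0\qquad\text{for all }K\subseteq[g].
\end{equation}
Let $D_x$ be a deterministic diagonal matrix with the almost sure rank of $a_x(i)$, whose nonzero eigenvalues are equally spaced quantiles of the nonzero part of $\mu_x$.

\subsection{Generic sequences}

It is convenient to turn the iterated limit, first in $d$ and then in the $k_x$, into a single deterministic sequence.

\begin{definition}\label{def:generic}
A sequence of $g$-tuples of POVMs, with $d\to\infty$, $d/n_x\to c_x$ and $\min_xk_x\to\infty$, is \emph{generic} if the following hold for some $\gamma>0$, uniformly in all outcome indices.
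\begin{enumerate}
\item[(G1)] The matrices $a_x(i)$ and $D_x$ have the same rank, and their spectra lie in $\{0\}\cup[\gamma,1/\gamma]$. Moreover, $\|\sum_xv_x\|^2\ge\gamma\sum_x\|v_x\|^2$ whenever $v_x\in\ker a_x(i_x)$.
\item[(G2)] If $i_x\ne i_x'$ for all $x$, the $2g$ matrices $a_x(i_x),a_x(i_x')$ converge strongly to free elements with the corresponding laws $\mu_x$.
\item[(G3)] Let $K\subseteq[g]$. Let $w,w'$ be words in the functions $a_y$, $y\notin K$, and the fixed matrices $a_x(i_x),a_x(i'_x)$, $x\in K$. Then, uniformly in $X\in\Md$,
$$\big\|E_K(wXw')-\mathbb E\,w(b)Xw'(b)\big\|_2=o(\|X\|_2).$$
In the second term, each $a_y$ with $y\notin K$ is replaced by $b_y=U_yD_yU_y^*$, with independent Haar unitaries $U_y$.
\end{enumerate}
\end{definition}

For $w'=1$, condition (G3) says that $E_Kw-\mathbb Ew(b)\to0$ in operator norm.

\begin{proposition}\label{prop:generic}
Consider a sequence of instances of the regime \eqref{eq:regime}, with the given $c_x$ and with $\min_xk_x\to\infty$. Choose a realization of each instance outside a null set. If in each realization we select any sufficiently large dimension, the resulting sequence is generic, after discarding finitely many terms.
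\end{proposition}
\begin{proof}
Conditions (G2) and (G3) involve countably many error terms, since polynomials with rational coefficients suffice. By a diagonal choice, it is enough to bound the almost sure $\limsup_{d}$ of each error by a deterministic quantity that vanishes as $\min_xk_x\to\infty$, and to verify (G1).

Diagonalize $W^x_i$ by a Haar unitary $U^x_i$, and put $b_x(i)=U_i^xD_xU_i^{x*}$, with the eigenvalues ordered consistently. The convergence of the spectral distributions and of the spectral edges gives $\|\eta W_i^x+1-\eta-b_x(i)\|\to0$. By \eqref{eq:wishart},
\begin{equation}\label{eq:close}
\limsup_{d\to\infty}\|a_x(i)-b_x(i)\|=O(k_x^{-1/2}).
\end{equation}
Together with (T1), this gives (G2). Since the ranks agree, it also gives the spectral condition in (G1).

The kernels of the $b_x(i_x)$ are independent uniformly distributed subspaces. Realize them as the ranges of Gaussian matrices $\Gamma_x$. By \eqref{eq:rho}, the matrix $\Gamma=(\Gamma_1\cdots\Gamma_g)$ has at most $(1-\rho_{[g]}+o(1))d$ columns. The Bai--Yin theorem bounds the ratio of its extreme singular values. This gives the inequality in (G1) for these kernels, with a constant independent of the $k_x$. By \eqref{eq:close} and the spectral gap, the kernel projections of $a_x(i)$ and $b_x(i)$ are close in norm when $k_x$ is large. So the inequality persists with a smaller constant.

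For (G3), replace the $a_x(i)$ by the $b_x(i)$ using \eqref{eq:close}, and condition on the unitaries with $x\in K$. The words are bounded and Lipschitz in the remaining unitaries. Lemma \ref{lem:lln} and the Borel--Cantelli lemma apply to each of the finitely many choices of fixed indices.
\end{proof}

\subsection{Intersections of supports}

For the rest of this section we fix a generic sequence, and all limits are taken along it. Constants may depend on $g$, $\gamma$ and the $\mu_x$.

Let $P_x$ be the support projection of $a_x$. Let $Q_K$ be the projection onto the intersection of the ranges of the $P_x$, $x\in K$, with $Q_\emptyset=I$. Put $R=Q_{[g]}$. By (G1) the kernels are linearly independent, so $\tr Q_K\to\rho_K$. Also by (G1), the nonzero spectrum of $\sum_{x\in K}(I-P_x)$ lies in $[\gamma,g]$. Therefore
\begin{equation}\label{eq:poly}
\|Q_K-f_{K,m}\|\le(1-\gamma/g)^m,\qquad f_{K,m}:=\Big(I-\frac1g\sum_{x\in K}(I-P_x)\Big)^m .
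\end{equation}
Each $P_x$ is uniformly approximated by polynomials in $a_x$. We may therefore use the $P_x$ as letters in (G2) and (G3), and $Q_K$ as a fixed letter in (G3).

Let $\mathcal H_x$ be the real space of Hermitian functions $X$ that depend only on $i_x$ and satisfy $X=P_xXP_x$.

\begin{lemma}\label{lem:averages}
\begin{enumerate}
\item[(i)] Let $K\subseteq L$ and $r=\rho_L/\rho_K$. Uniformly in the indices of $K$, we have $\|E_KQ_L-rQ_K\|\to0$. Moreover, uniformly over matrices $X=Q_KXQ_K$,
$$\|E_K(Q_LXQ_L)-\Psi(X)\|_2=o(\|X\|_2),\qquad\Psi(X):=r^2X+r(1-r)\frac{\tr X}{\tr Q_K}Q_K .$$
\item[(ii)] Uniformly over $X\in\mathcal H_x$ with $EX=0$, we have $\|E_{[g]\setminus\{x\}}(RXR)\|_2=o(\|X\|_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $m$, replace $Q_L$ by $H=Q_Kf_{L,m}Q_K$, and apply (G3). A unitary of the range of $Q_K$, extended by the identity, commutes with every $P_x$ for $x\in K$. Hence the law of $H(b)$ is invariant under conjugation by these unitaries. Write $\tr'=\tr/\tr Q_K$. By Schur's lemma,
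$$\mathbb EH(b)=\big(\mathbb E\tr'H(b)\big)Q_K,\qquad\mathbb EH(b)XH(b)=\alpha X+\beta(\tr'X)Q_K .$$
Taking $X=Q_K$ gives $\alpha+\beta=\mathbb E\tr'(H(b)^2)$. Taking the trace of the superoperator gives $\alpha=\mathbb E(\tr'H(b))^2+O(d^{-2})$. By (T2), (T3) and (G2), the traces of $H(b)$ and $H(b)^2$ converge in probability to the same limits as the traces of $H$ and $H^2$. By \eqref{eq:poly}, both limits are $\rho_L+O((1-\gamma/g)^m)$. Letting $m\to\infty$ proves (i).

(ii) It suffices to treat $f=f_{[g],m}$ in place of $R$, with $m$ fixed. Write $f_i$ and $X_i$ for the values at $i_x=i$, and $k=k_x$. The square of the norm in question is the average of $\tr(X_if_if_{i'}X_{i'}f_{i'}f_i)$ over $i$, $i'$ and the other indices. By (G3) and (T2), it equals
$$\Big\|\frac1k\sum_if_i(s)X_if_i(s)\Big\|_2^2+o(\|X\|_2^2).$$
This norm is computed in the free product of $\Md$ with the algebra $\mathcal C$ generated by the $s_y$, $y\neq x$.

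Put $e_i=P_x(i)-\tr P_x(i)$ and $X_i^\circ=X_i-\tr X_i$. The element $e_i^2$ is a combination of $1$ and $e_i$, and $e_iX_i=X_ie_i$ is a multiple of $X_i$. The coefficients in these relations are bounded and independent of $i$. So $f_i(s)X_if_i(s)$ is a combination, with such coefficients, of a bounded number of terms $t_i$ of two kinds:
\begin{itemize}
\item a reduced word with one letter $X_i^\circ$, all other letters being $e_i$ or fixed centered elements of $\mathcal C$;
\item $\tr X_i$ times a possibly empty reduced word in $e_i$ and fixed centered elements of $\mathcal C$.
\end{itemize}
If $t_i$ has no letter $e_i$, it is a fixed linear function of $X_i$, and its average is zero. Otherwise
$$|\langle t_i,t_{i'}\rangle|\le C\,|\tr(e_ie_{i'})|\,\|X_i\|_2\|X_{i'}\|_2 .$$
By (G2), $\tr(e_ie_{i'})\to0$ for $i\ne i'$. The average of $t_i$ thus has squared norm at most $C(1/k+o(1))\|X\|_2^2$, and $k\to\infty$.
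\end{proof}

We record two consequences. Since $\tr\Psi(X)=r\tr X$, we can invert $\Psi$, and
\begin{equation}\label{eq:inverse}
\|X\|_1\le2r^{-2}\|\Psi(X)\|_1 .
\end{equation}
Next, every $X\in\mathcal H_x$ has an orthogonal decomposition
\begin{equation}\label{eq:decomp}
X=P_xZP_x+X^\perp,\qquad Z=Z^*\in\Md,\qquad EX^\perp=0,\qquad\|Z\|_2\le C\|X\|_2 .
\end{equation}
Indeed, an element of $\mathcal H_x$ is orthogonal to all $P_xZP_x$ exactly when its mean is zero. The bound on $Z$ follows from part (i) for $\emptyset\subset\{x\}$, which gives $\|P_xZP_x\|_2^2\ge(p_x^2-o(1))\|Z\|_2^2$.

\subsection{Compressions of matrices of small rank}

Witnesses are normalized in $L^1$, whereas Lemma \ref{lem:averages} is an $L^2$ estimate. Call a sequence of matrix-valued functions \emph{thin} if their ranks are $o(d)$, uniformly on $\Omega$. For thin functions, we can pass from $L^1$ to $L^2$ with the Mazur map.

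\begin{lemma}\label{lem:thin}
Let $K\subseteq L$ and $r=\rho_L/\rho_K$. Let $Y=Q_KYQ_K$ be Hermitian, thin and bounded in $L^1$, and depend only on the indices in $K$. Then
$$\|M(Q_LYQ_L)-r^{-1/2}Q_LM(Y)Q_L\|_2\to0,\qquad\|Q_LYQ_L\|_1=r\|Y\|_1+o(1).$$
\end{lemma}
\begin{proof}
Let $\xi_\pm$ be the positive and negative parts of $\xi=M(Y)$, and let $e=Q_L-rQ_K$. Take $u,v\in\{\xi_+,\xi_-\}$. H\"older's inequality, applied to $u^{1/2}(u^{1/2}ev^{1/2})v^{1/2}$, gives
$$\|uev\|_1^2\le\|u\|_2\|v\|_2\,\tau(ueve).$$
By Lemma \ref{lem:averages}(i), $\tau(ueve)\le CE[\tr u\tr v]+o(1)$. This tends to $0$, since thinness gives $\tr u\le o(1)(\tr u^2)^{1/2}$. Thus $uQ_Lv=ruv+o(1)$ in $L^1$.

Put $h_\pm=r^{-1/2}Q_L\xi_\pm Q_L$ and $h=h_+-h_-$. In $L^1$ we obtain $h_\pm^2=Q_LY_\pm Q_L+o(1)$ and $h_+h_-=o(1)$. In particular $(h_++h_-)^2=h^2+o(1)$, so $|h|=h_++h_-+o(1)$ in $L^2$ by the Powers--St\o rmer inequality. It follows that $h|h|=Q_LYQ_L+o(1)$ in $L^1$. Applying $M$ proves the first claim. For the second, Lemma \ref{lem:averages}(i) and thinness give $\|h\|_2^2=r\|\xi\|_2^2+o(1)$.
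\end{proof}

\subsection{A stability estimate in trace norm}

Call a tuple \emph{trivial} if it has the form $(P_xZ_xP_x)_x$, with Hermitian $Z_x\in\Md$ and $\sum_xZ_x=0$. Trivial tuples satisfy $R(\sum_xP_xZ_xP_x)R=0$. We prove an approximate converse.

\begin{proposition}\label{prop:stability}
Let $Y_x\in\mathcal H_x$ satisfy $\|Y_x\|_1\le1$ and $\|R(\sum_xY_x)R\|_1\to0$. Then the $L^1$ distance from $(Y_x)_x$ to the space of trivial tuples tends to $0$.
\end{proposition}
\begin{proof}
Let $\varepsilon\to0$ be a common bound for the relative errors in Lemma \ref{lem:averages}, and put $B=R(\sum_xY_x)R$. We treat two special cases first. We then combine them by a splitting in the style of Kadec and Pe\l czy\'nski \cite{KP}.

\smallskip
\emph{Step 1: the case $\varepsilon\|Y_x\|_2\to0$ for all $x$.}
Write $Y_x=P_xZ_xP_x+Y_x^\perp$ as in \eqref{eq:decomp}, and put $Z=\sum_xZ_x$. Then $B=R(Z+\sum_yY_y^\perp)R$. Apply $E_x$. For $y\neq x$ this average factors through $E_{[g]\setminus\{y\}}$, so the term $Y_y^\perp$ contributes $o(1)$ by Lemma \ref{lem:averages}(ii). Lemma \ref{lem:averages}(i) and \eqref{eq:inverse} now give
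$$\|P_xZP_x+Y_x^\perp\|_1\to0 .$$
Applying $E$ shows that $\|E(P_xZP_x)\|_1\to0$. The same two estimates, for $\emptyset\subset\{x\}$, give $\|Z\|_1\to0$. Hence $\|Y_x^\perp\|_1\to0$. Replacing $Z_1$ by $Z_1-Z$ gives the required trivial tuple.

\smallskip
\emph{Step 2: the case where all $Y_x$ are thin.}
Fix $x$. Put $K=[g]\setminus\{x\}$ and $Y'=-Q_K(\sum_{y\ne x}Y_y)Q_K$. Then $Y'$ is thin, does not depend on $i_x$, and $RY_xR-RY'R=B$. Let $\xi=M(Y_x)$ and $\xi'=M(Y')$. By (T5) and Lemma \ref{lem:thin}, there is a constant $\lambda>0$ such that
\begin{equation}\label{eq:linearized}
\|R\xi R-\lambda R\xi'R\|_2\to0 .
\end{equation}
Write $\xi=P_x\zeta P_x+\xi^\perp$ as in \eqref{eq:decomp}. By Lemma \ref{lem:averages} and the thinness of $\xi$, with $r=\rho_{[g]}/p_x$,
$$\tau(\xi^\perp R\xi R)=r^2\|\xi^\perp\|_2^2+o(1),\qquad\tau(\xi^\perp R\xi'R)=\tau\big(\xi'E_K(R\xi^\perp R)\big)=o(1).$$
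So \eqref{eq:linearized} implies $\|\xi^\perp\|_2\to0$.

We have $E(P_x\zeta P_x)=E\xi$, and $\|\xi\|_1\to0$ by thinness. Lemma \ref{lem:averages}(i) and \eqref{eq:inverse} give $\|\zeta\|_1\to0$. Delete the eigenvalues of $\zeta$ of modulus at most $\|\zeta\|_1^{1/2}$. This changes $\zeta$ by $o(1)$ in $L^2$ and leaves a matrix of rank at most $\|\zeta\|_1^{1/2}d$. We may thus assume that $\zeta$ is thin.

Put $Z_x=p_x\zeta|\zeta|$. Lemma \ref{lem:thin} for $\emptyset\subset\{x\}$ gives $M(P_xZ_xP_x)=P_x\zeta P_x+o(1)=\xi+o(1)$ in $L^2$. By (T5), $\|Y_x-P_xZ_xP_x\|_1\to0$.

Do this for every $x$. The matrix $Z=\sum_xZ_x$ is thin and bounded in $L^1$, and $\|RZR\|_1\to0$. Lemma \ref{lem:thin} for $\emptyset\subset[g]$ gives $\|Z\|_1\to0$. Again we replace $Z_1$ by $Z_1-Z$.

\smallskip
\emph{Step 3: the general case.}
Let $m_x(i)=\tr|Y_x(i)|$, so that $Em_x\le1$. Choose integers $N\to\infty$ so slowly that $\varepsilon N^{N+1}\to0$. By the pigeonhole principle, there is $T\in\{N,N^2,\dots,N^N\}$ such that the eigenvalues of the $Y_x(i)$ with modulus in $(Tm_x(i),NTm_x(i)]$ contribute at most $g/N$ to $\sum_x\|Y_x\|_1$. Delete these eigenvalues. What remains splits spectrally as $Y_x^\flat+Y_x^\sharp$, with
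$$\|Y_x^\flat(i)\|\le Tm_x(i),\qquad\operatorname{rank}Y_x^\sharp(i)\le\frac d{NT}.$$
Put $B^\flat=R(\sum_xY^\flat_x)R$ and $B^\sharp=R(\sum_xY^\sharp_x)R$. At each point of $\Omega$, compression to the support of $B^\sharp$ gives
$$\tr|B^\sharp|\le\tr|B^\flat+B^\sharp|+\frac g{NT}\cdot T\sum_xm_x(i_x).$$
Averaging shows that $\|B^\sharp\|_1\to0$, and hence also $\|B^\flat\|_1\to0$. Step 2 applies to $(Y_x^\sharp)_x$.

For the other part, evaluate $E_xB^\flat$ at $i_x=i$. Each term with $y\ne x$ has normalized trace norm at most $1$. Lemma \ref{lem:averages}(i) and \eqref{eq:inverse} therefore give
$$\tr|Y_x^\flat(i)|\le C\big(1+\varepsilon Tm_x(i)+\tr|(E_xB^\flat)(i)|\big).$$
The indices with $m_x(i)>N$ form a fraction at most $1/N$ of $[k_x]$. Their contribution to $\|Y_x^\flat\|_1$ is thus at most $C(1/N+\varepsilon T+\|B^\flat\|_1)\to0$. Set $Y_x^\flat$ to zero at these indices. Then $\varepsilon\|Y_x^\flat\|_2\le\varepsilon NT\to0$, and Step 1 applies. The sum of the two trivial tuples approximates $(Y_x)_x$.
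\end{proof}

\section{The fidelity criterion for random POVMs}\label{sec:criterion}

For a compactly supported law $\mu$ on $[0,\infty)$ with mean $1$, write $F(\mu)=(\int\sqrt t\,\mathrm d\mu)^2$.

\subsection{Incompatibility}

Let $\nu_x$ be the law of $\eta\mathfrak a_x(1)+1-\eta$. It is an affine image of the explicit Jacobi law in \cite[Proposition 6.2]{HJN}.

\begin{proposition}\label{prop:incomp}
Consider the regime \eqref{eq:regime}, with any numbers of outcomes, and let $\eta\in(0,1]$. If $\sum_x(1-F(\nu_x))>1$, then almost surely the POVMs $A^{(\eta)}$ are incompatible for all large $d$.
\end{proposition}
\begin{proof}
Write $a_x$ for $a_x^{(\eta)}$. For $\delta>0$, put
$$u_x(t)=\frac{\int\sqrt s\,\mathrm d\nu_x(s)+\delta}{\sqrt t+\delta},$$
so that $\int u_x^{-1}\mathrm d\nu_x=1$. By strong convergence and Lemma \ref{lem:sum}, $\sum_xu_x(a_x)\ge g-1-o(1)$ at every point of $\Omega$. If $G$ satisfies \eqref{eq:joint}, then $\tau(G)=1$ and
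$$\sum_x\tau\big(a_xu_x(a_x)\big)=\tau\Big(G\sum_xu_x(a_x)\Big)\ge g-1-o(1).$$
Suppose that this happens for infinitely many $d$. Letting $d\to\infty$ and then $\delta\to0$ gives $\sum_xF(\nu_x)\ge g-1$, contrary to the hypothesis.
\end{proof}

\subsection{A joint measurement for free elements}

The series in the next proof is the resolvent expansion of a free sum (see \cite{Leh}). Formally, it is the inverse of $\sum_xu_x-(g-1)$ for the witness above, at $\delta=0$.

\begin{lemma}\label{lem:parent}
Let $s_1,\dots,s_g\ge0$ be free, with laws $\mu_x$ of mean $1$ such that $\sum_x(1-F(\mu_x))<1$. Let $\mathcal E_x$ be the trace-preserving conditional expectation onto $W^*(s_x)$. There is $\xi\in C^*(s_1,\dots,s_g)$ such that, for every $x$, we have $\mathcal E_x(\xi\xi^*)=s_x$ and the range of $\xi$ lies in the support of $s_x$.
\end{lemma}
\begin{proof}
Put $z_x=s_x^{1/2}/\varphi(s_x^{1/2})-1$. This element is centered, and $\sigma_x:=\varphi(z_x^2)$ satisfies $\sigma_x/(1+\sigma_x)=1-F(\mu_x)$. Let $\xi_m$ be the sum of all reduced words $z_{x_1}\cdots z_{x_m}$, with $\xi_0=1$.

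Choose $\lambda>1$ such that the numbers $q_x=\lambda\sigma_x/(1+\lambda\sigma_x)$ have sum at most $1$. Let $\omega_m(x)$ be $\lambda^m$ times the sum of the squared $L^2$ norms of the words of length $m$ that start with $z_x$. Then
$$\omega_{m+1}(x)=\lambda\sigma_x\sum_{y\ne x}\omega_m(y),\qquad\lambda\sigma_x(1-q_x)=q_x .$$
By induction $\omega_m(x)\le Cq_x$, so $\|\xi_m\|_2^2\le C\lambda^{-m}$. By Lemma \ref{lem:haagerup}, the series $\xi=\sum_m\xi_m$ converges in operator norm. The same holds if we keep only a subset of the words.

Fix $x$, and let $\zeta$ be the sum of the nonempty words that neither start nor end with $z_x$. Then
$$\xi=(1+z_x)\big(1+\zeta(1+z_x)\big),$$
which proves the claim about the range. By orthogonality of reduced words, $\mathcal E_x\zeta=0$ and $\varphi(h'\zeta h\zeta^*)=\varphi(h')\varphi(h)\|\zeta\|_2^2$ for $h,h'\in W^*(s_x)$. Hence
$$\mathcal E_x(\xi\xi^*)=\big(1+(1+\sigma_x)\|\zeta\|_2^2\big)(1+z_x)^2 .$$
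This is a multiple of $s_x$. Taking the trace shows that the multiple is $\|\xi\|_2^2$ for every $x$. It remains to divide $\xi$ by $\|\xi\|_2$.
\end{proof}

\subsection{Compatibility}

\begin{proposition}\label{prop:comp}
Under the assumptions of Section \ref{sec:stat}, all but finitely many tuples in a generic sequence are compatible.
\end{proposition}
\begin{proof}
We first construct approximate joint measurements that dominate a fixed multiple of $R$. Write $\rho=\rho_{[g]}$ and define
$$\chi_x(t)=\frac{t-\delta(\rho/p_x)\mathbf 1_{t>0}}{1-\delta\rho}.$$
For small $\delta>0$, this function is continuous on $\{0\}\cup[\gamma,1/\gamma]$, vanishes at $0$, is positive elsewhere on this set, and has $\mu_x$-mean $1$. Let $s_x$ be free elements with laws $\mu_x$. Since $\Sigma<1$, we can fix $\delta>0$ so small that Lemma \ref{lem:parent} applies to the $\chi_x(s_x)$. Let $\xi$ be the element it provides.

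Given $\varepsilon\in(0,1)$, choose a polynomial $f$ with $\|f(s)-\xi\|\le\varepsilon$, and put
$$G=\delta R+(1-\delta\rho)\,Rf(a)f(a)^*R .$$
By (G2) and the range condition on $\xi$, we have $\|(I-P_x)f(a)\|\le\varepsilon+o(1)$. As $I-R\le\gamma^{-1}\sum_x(I-P_x)$, this gives $\|(I-R)f(a)\|\le C\varepsilon+o(1)$.

By freeness, $\mathcal E_x(f(s)f(s)^*)=q_x(s_x)$ for a polynomial $q_x$ whose coefficients are polynomials in the moments of the $s_y$. By (G3), (T2) and the convergence of the moments of $a_x$, we have $E_x(f(a)f(a)^*)=q_x(a_x)+o(1)$ in operator norm. Moreover, $\|q_x(s_x)-\chi_x(s_x)\|\le C\varepsilon$, and (G2) transfers this bound to $a_x$. Finally, $E_xR=(\rho/p_x)P_x+o(1)$ by Lemma \ref{lem:averages}(i). Altogether,
\begin{equation}\label{eq:approx}
G=RGR\ge\delta R,\qquad\|E_xG-a_x\|\le C\varepsilon+o(1),
\end{equation}
with $\delta$ and $C$ independent of $\varepsilon$.

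Suppose now that the tuples are incompatible along a subsequence, and take witnesses as in \eqref{eq:witness}. Replace $Y_x$ by $P_xY_xP_x$. Then $Y_x\in\mathcal H_x$ and
$$B:=R\Big(\sum_xY_x\Big)R\ge0,\qquad\sum_x\tau(a_xY_x)<0 .$$
Both expressions are unchanged when a trivial tuple is subtracted, because $Ea_x=I$. In particular $(Y_x)_x$ is not trivial. Subtract the trivial tuple that minimizes $\sum_x\|Y_x\|_1$, and rescale so that this sum is $1$. The distance from $(Y_x)_x$ to the trivial tuples is then $1$. By \eqref{eq:approx},
$$0>\sum_x\tau(a_xY_x)\ge\tau(GB)-C\varepsilon-o(1)\ge\delta\|B\|_1-C\varepsilon-o(1).$$
Since $\varepsilon$ is arbitrary, $\|B\|_1\to0$. This contradicts Proposition \ref{prop:stability}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $k_x\to\infty$ we have $\|\mathfrak a_x(1)-w_1^x\|\to0$, so $F(\nu_x)\to F(c_x,\eta)$. The case $\Sigma>1$ follows from Proposition \ref{prop:incomp}.

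Let $\Sigma<1$, and assume first that no $c_x$ equals $1$. Suppose that no $k_0$ works. Then there is a sequence of instances of \eqref{eq:regime} with $\min_xk_x\to\infty$, in each of which the POVMs are incompatible for infinitely many $d$ with positive probability. Proposition \ref{prop:generic} yields a generic sequence of incompatible tuples. This contradicts Proposition \ref{prop:comp}.

In general, choose $\lambda>1$ such that no $\lambda c_x$ equals $1$ and $\sum_x(1-F(\lambda c_x,\eta))<1$. This is possible because $F$ is continuous. Take $k_0>\lambda\max_xc_x$. The restriction of a Haar isometry to a fixed subspace is a Haar isometry. So our POVMs are the compressions, to one common subspace, of independent Haar-random POVMs of parameters $(\lceil\lambda d\rceil,k_x;n_x)$. Compression commutes with adding noise and preserves compatibility, so the previous case applies.
\end{proof}

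\subsection{Comparison with the earlier criteria}

Take $\eta=1$. For $c\le1$, the moments of $\pi_c$ are $\int t^p\,\mathrm d\pi_c={}_2F_1(1-p,-p;2;c)$. For $c>1$, the nonzero part of $\pi_c$ is $1/c$ times the dilation of $\pi_{1/c}$ by $c$. Hence
$$F(c,1)=\begin{cases}h(c)^2,&c\le1,\\ c^{-1}h(1/c)^2,&c\ge1,\end{cases}\qquad h(u)={}_2F_1(\tfrac12,-\tfrac12;2;u)=1-\frac u8-\frac{u^2}{64}-\frac{5u^3}{1024}-\cdots .$$
All nonconstant coefficients of $h$ are negative, and on $[0,1]$ we have $h(u)+2uh'(u)\ge h(1)+2h'(1)=4/(3\pi)$. So $F(c,1)$ decreases strictly from $1$ to $0$.

\begin{corollary}
Let $c^*_g$ be the solution of $F(c,1)=1-1/g$, and let $c_1=\dots=c_g=c\neq c_g^*$. Suppose that the fixed numbers of outcomes are large enough in terms of $c$ and $g$. Then, almost surely for large $d$, the POVMs are compatible if $c<c_g^*$ and incompatible if $c>c_g^*$.
\end{corollary}

Numerically, $c_2^*\approx1.69$, $c_3^*\approx1.14$ and $c_4^*\approx0.91$. The Lebesgue measure on POVMs is the case $n=d$ \cite[Corollary 5.14]{HJN}, and $F(1,1)=64/(9\pi^2)$ lies strictly between $2/3$ and $3/4$.

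\begin{corollary}
For every sufficiently large fixed $k$, almost surely for large $d$, three independent Lebesgue-random POVMs with $k$ outcomes on $\mathbb C^d$ are compatible, and four are incompatible.
\end{corollary}

For identically distributed pairs and $k\to\infty$, the noise content and Jordan product bounds of \cite[Corollaries 7.3 and 7.8]{HJN} become $c<1/(6+4\sqrt2)\approx0.086$ and $c<3-2\sqrt2\approx0.172$. The true threshold is almost ten times the larger of these. For any numbers of outcomes, the hypothesis of \cite[Theorem 7.6]{HJN} is a strict inequality between spectral edges, and so persists for $\eta$ slightly above $1$. It therefore implies the condition $\eta_*>1$ of Theorem \ref{thm:degree}.

Some cases remain open. Theorem \ref{thm:main} does not cover the critical surface $\Sigma=1$. If some $c_x\ge1$, then $\eta_*\le1$, and when $\eta_*=1$ Theorem \ref{thm:degree} gives compatibility only after an arbitrarily small amount of noise is added. Theorem \ref{thm:main} removes this noise when $\Sigma<1$ and the numbers of outcomes are large. We do not know whether it can be removed for all numbers of outcomes.

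\appendix
\section{A law of large numbers for superoperators}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
In this proof $\|\cdot\|_{\rm HS}$ is the unnormalized Hilbert--Schmidt norm. For $0\le j\le\log_2d$, let
$$\mathcal K_j=\{2^{-j/2}VV'^*:\ V,V'\text{ are }d\times2^j\text{ contractions}\}.$$
Elements of $\mathcal K_j$ have operator norm at most $2^{-j/2}$, Hilbert--Schmidt norm at most $1$, and unnormalized trace norm at most $2^{j/2}$. Group the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix $X$ into dyadic blocks. This gives $X=\sum_j\alpha_jX_j$, with $X_j\in\mathcal K_j$, $\alpha_j=2^{j/2}\sigma_{2^j}$ and $\sum_j\alpha_j^2\le2\|X\|_{\rm HS}^2$.

Let $X\in\mathcal K_j$, $X'\in\mathcal K_{j'}$ and $J=\max(j,j')$. Duality between the trace norm and the operator norm gives the deterministic bound
\begin{equation}\label{eq:offdiag}
|\Tr(X'\mathcal T(X))|\le2\cdot2^{-|j-j'|/2}.
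\end{equation}
The function $\Tr(X'\Theta X\Theta')$ is $2\Lambda2^{-J/2}$-Lipschitz in each unitary. Its average over $\mathbf i$ is therefore $2\Lambda2^{-J/2}\sqrt{h/k}$-Lipschitz in all the $U_i^y$ jointly, where $k=\min_yk_y$. Applying (T3) to the real and imaginary parts, we get for $\delta\in(0,1)$
$$\mathbb P\big(|\Tr(X'\mathcal T(X))|>\delta\big)\le4\exp\Big(-\frac{\kappa\delta^2k}{8h\Lambda^2}\,d\,2^J\Big).$$

The $d\times2^j$ contractions have a $\delta$-net in operator norm of size at most $(3/\delta)^{2d2^j}$. This gives a set of at most $(3/\delta)^{8d2^J}$ pairs in $\mathcal K_j\times\mathcal K_{j'}$ that approximates every pair within $2\delta$ in each Hilbert--Schmidt norm. Also, $\mathcal T$ has norm at most $2$ for the Hilbert--Schmidt norm. Take $k$ large in terms of $\delta,\Lambda,h$. A union bound over the nets and over $j,j'$ shows that, with probability at least $1-e^{-d}$,
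$$|\Tr(X'\mathcal T(X))|\le9\delta\qquad\text{for all }j,j'\text{ and all }X\in\mathcal K_j,\ X'\in\mathcal K_{j'}.$$
Combine this with \eqref{eq:offdiag} and the dyadic decomposition. The Schur test bounds the norm of $\mathcal T$ by
$$2\sum_{m\in\mathbb Z}\min\big(9\delta,\,2\cdot2^{-|m|/2}\big),$$
which is at most $\varepsilon$ when $\delta$ is small.
\end{proof}

\end{document}
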